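\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.25cm]{geometry}
\newcommand{\prob}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\diff}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Geometric extremes with exact exponential margins and a formula for the tail dependence coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In geometric extremes, data are standardized to exponential margins and described by a truncated gamma model whose rate is the gauge function of a limit set. The model itself need not have exponential margins, and Lee and Wadsworth left open whether it can be adapted so that it does. We show that, for the logistic gauge, no shape parameter or angular density achieves this. We therefore project the model onto the distributions with exponential margins, and determine the tail of the projection for every convex bivariate gauge. Its tail dependence coefficient is $\chi=1-1/\max(J,1)$, where $J$ is the jump in the slope of the gauge across the diagonal. The limit set is retained, except at an asymmetric corner, where it is sheared by an explicit amount; for a pointy set, adjusting one constant removes the shear. The same formula is an upper bound on $\chi$ for all regularly varying distributions with a totally positive density and the given gauge. Additive mixtures of gauges yield a family with exact margins in which asymptotic dependence is a linear inequality in the weights. The construction extends to trees and to exchangeable pointy models in any dimension.
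\end{abstract}

\section{Introduction}

Extrapolation into the joint tail of two variables depends on whether their largest values can occur together. For $(X,Y)$ with standard exponential margins, this is measured by
\[
\chi=\lim_{t\to\infty}\chi(t),\qquad \chi(t)=e^{t}\prob(X>t,Y>t).
\]
The pair is asymptotically dependent (AD) if $\chi>0$, and asymptotically independent (AI) if $\chi=0$.

The geometric framework describes both cases through the limit set of scaled sample clouds and its gauge function (Nolde and Wadsworth, 2022). Wadsworth and Campbell (2024) turned it into a statistical method by giving the radius, conditionally on the angle, a truncated gamma distribution. A blunt limit set implies AI (Balkema and Nolde, 2010). Criteria for AD were obtained by Balkema and Nolde (2012) for homothetic densities, and by Lee and Wadsworth (2025), who showed that the copula of the truncated gamma model is AD when the limit set is pointy and the angular density is regular.

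The margins of that model, however, are not those of the data. For a pointy limit set and gamma shape $\lambda$, the marginal and joint survival functions are of order $t^{\lambda-2}e^{-t}$. On the scale of the data, $\chi(t)$ therefore tends to zero or infinity unless $\lambda=2$. Leonelli and Gamerman (2026) find the same discrepancy in a related angular-radial model. Lee and Wadsworth (2025, Section 3) pose the open problem of adapting the approach so that the margins are correct. Passing to the copula of the model would do so, but at the price of the numerical integration and inversion in the likelihood that the geometric approach avoids.

In this work, we multiply the model density by a function of $x$ and a function of $y$, chosen to make both margins exactly exponential. This is a Kullback--Leibler projection (Csisz\'ar, 1975). It leaves all odds ratios unchanged and cannot increase the divergence from the true distribution. The difficulty is that the two factors are defined implicitly and can grow exponentially, so they might destroy the limit set. We determine their growth for every convex gauge, and deduce the limit set, the radial tail and the value of $\chi$. When the limit set has a corner, comparing exponential rates leaves an interval of possible answers. The right one is selected by a system of differential equations along the diagonal.

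The projection itself is classical. It underlies the dependence function of Holland and Wang (1987), minimum information models (Bedford and Wilson, 2014; Sei and Yano, 2024) and entropic optimal transport (Nutz, 2022), and we take its existence from this literature. For the logistic gauge with $\lambda=2$ and no angular factor, it factorizes on each side of the diagonal, like the maximum entropy copulas of Butucea et al.\ (2015). General gauges have no such structure.

Section~\ref{sec:back} introduces the model and its projection. Section~\ref{sec:tail} contains the main theorem, together with a bound on $\chi$ that does not rely on the truncated gamma model. Section~\ref{sec:add} treats additive constructions and higher dimensions, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Limit sets and gauge functions}

By a gauge we mean a continuous function $g$ on $[0,\infty)^2$, homogeneous of order one, such that $G=\{g\le1\}$ has coordinatewise supremum $(1,1)$. Equivalently,
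\[
k(q)=g(1,q)\quad\text{and}\quad \tilde k(q)=g(q,1),\qquad q\ge0,
\]
both have minimum one. In particular $g(x,y)\ge\max(x,y)$. If a density $p$ with exponential margins satisfies
\begin{equation}\label{eq:gauge}
-t^{-1}\log p(tx,ty)\to g(x,y),\qquad t\to\infty,
\end{equation}
locally uniformly, then samples of size $n$ divided by $\log n$ converge onto $G$ (Nolde and Wadsworth, 2022). The set $G$ is blunt if $g(1,1)>1$. We measure the sharpness of its upper corner by
\[
A_1=\inf_{0\le q<1}\frac{k(q)-1}{1-q},\qquad A_2=\inf_{0\le q<1}\frac{\tilde k(q)-1}{1-q},
\]
so that $A_1,A_2\ge0$ and
\begin{equation}\label{eq:cone}
g(x,y)\ge\max(x,y)+A_1(x-y)_++A_2(y-x)_+ .
\end{equation}

\begin{definition}
The \emph{kink} of a convex gauge is $J=k'(1^+)-k'(1^-)$.
\end{definition}

\begin{lemma}\label{lem:J}
Let $g$ be convex. If $G$ is blunt, then $A_1=A_2=0$, $k'(1^+)>0$ and $J<1$. Otherwise $k'(1^-)=-A_1$, $k'(1^+)=1+A_2$ and $J=1+A_1+A_2$.
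\end{lemma}

A convex set $G$ is thus pointy in the sense of Lee and Wadsworth (2025) when $A_1$ and $A_2$ are both positive, while $J>1$ when at least one of them is.

\subsection{Model assumptions}

Put $R=X+Y$ and $W=X/R$. The truncated gamma model with threshold $r_\tau$ is
\begin{equation}\label{eq:tg}
R\mid\{W=w,\ R>r_\tau(w)\}\sim\mathrm{truncGamma}\bigl(\lambda,g(w,1-w)\bigr).
\end{equation}
The angular density $f_W$ is left free. In general, this freedom is not enough to correct the margins.

\begin{proposition}\label{prop:no}
Let $g(x,y)=(x+y)/\gamma+(1-2/\gamma)\min(x,y)$, $\gamma\in(0,1)$, be the logistic gauge, and let $r_\tau$ be bounded. Whatever $\lambda>0$ and $f_W$, no density satisfying \eqref{eq:tg} has $\prob(X>t)=\prob(Y>t)=e^{-t}$ for all large $t$.
\end{proposition}

Above the threshold, the model density is
\begin{equation}\label{eq:fstar}
f^\star(x,y)=(x+y)^{\lambda-2}\exp\{-g(x,y)+B(w)\},\qquad w=x/(x+y).
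\end{equation}
Here $e^{B(w)}$ is proportional to $g(w,1-w)^\lambda f_W(w)$ divided by the gamma survival function at $r_\tau(w)$. We complete $f^\star$ to a probability density below the threshold in any way compatible with the next assumption.

\begin{assumption}\label{ass:1}
On $[0,\infty)^2$, $f^\star(x,y)=(1+x+y)^{\lambda-2}\exp\{-g(x,y)+h(x,y)\}$, where $g$ is a gauge, $\lambda\in\mathbb R$, and $h$ is bounded and measurable.
\end{assumption}

For exact limits we need some regularity in the angle.

\begin{assumption}\label{ass:2}
Equation \eqref{eq:fstar} holds for $x+y>r_0$, for some $r_0$. The function $B$ is bounded, it is locally Lipschitz on $(0,1/2)$ and on $(1/2,1)$, and $w(1-w)|B'(w)|$ is bounded.
\end{assumption}

We write $\rho=\exp\{B(1/2^-)-B(1/2^+)\}$ for the ratio of $f^\star$ just above the diagonal to $f^\star$ just below it. A continuous angular density and threshold give $\rho=1$.

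\subsection{Projection onto exponential margins}

\begin{definition}
The \emph{projected model} is the density of the form
\begin{equation}\label{eq:f}
f(x,y)=e^{\varphi(x)+\psi(y)}f^\star(x,y)
\end{equation}
that has standard exponential margins. We call $\varphi$ and $\psi$ its potentials.
\end{definition}

This is well defined by the following result (Nutz, 2022, Theorem 4.2). If $\mu_1,\mu_2$ are probability measures and $c\ge0$ is $\mu_1\otimes\mu_2$-integrable, then exactly one coupling of $\mu_1$ and $\mu_2$ has a $\mu_1\otimes\mu_2$-density of the form $\exp\{u(x)+v(y)-c(x,y)\}$, and $u,v$ are integrable. We apply it with $c$ equal to $-\log f^\star$ plus a constant. The potentials can be computed by iterative proportional fitting.

The expectation of $\varphi(X)+\psi(Y)$ depends only on the margins. Hence every density $p$ with standard exponential margins satisfies Csisz\'ar's identity
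\[
\mathrm{KL}(p\,\|\,f)=\mathrm{KL}(p\,\|\,f^\star)-\mathrm{KL}(f\,\|\,f^\star).
\]
In this sense $f$ is at least as close as $f^\star$ to the true density, whether or not the model is well specified.

\section{Tail dependence coefficient under exact margins}\label{sec:tail}

\subsection{Convex limit sets}

For a convex gauge with $J>1$, let $\theta$ be the unique number in $(-A_2,A_1)$ such that
\begin{equation}\label{eq:theta}
a_1=A_1-\theta\quad\text{and}\quad a_2=A_2+\theta\qquad\text{satisfy}\qquad a_2(1+a_2)=\rho\,a_1(1+a_1).
\end{equation}
For $J\le1$, put $\theta=0$. Derivatives of the potentials exist almost everywhere for large arguments, and their limits are taken outside a null set.

\begin{theorem}\label{thm:main}
Let $g$ be convex and suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with $\rho=1$ if $J\le1$. The projected model has the following properties.
\begin{enumerate}
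\item[(i)] Its tail dependence coefficient exists and equals
\begin{equation}\label{eq:chi}
\chi=1-\frac1{\max(J,1)} .
\end{equation}
In particular, it is AD if and only if $J>1$.
\item[(ii)] As $t\to\infty$, $\varphi'(t)\to\theta$ and $\psi'(t)\to-\theta$. Consequently $f$ satisfies \eqref{eq:gauge} with gauge
\[
g_\theta(x,y)=g(x,y)-\theta(x-y).
\]
For each $w\in(0,1)$, the total variation distance between the law of $R\mid\{W=w,R>r\}$ and the gamma law with rate $g_\theta(w,1-w)$ and any fixed shape, truncated at $r$, tends to zero as $r\to\infty$.
\item[(iii)] If $J>1$, then for $x,y\in\mathbb R$,
\[
e^tf(t+x,t+y)\to
\begin{cases}
J^{-1}a_1(1+a_1)\,e^{-x-a_1(x-y)},&y<x,\\
J^{-1}a_2(1+a_2)\,e^{-y-a_2(y-x)},&y>x.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{app:main} of the Appendix. Formula \eqref{eq:chi} does not involve the shape parameter, the angular density, the threshold or the model below it.

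\begin{remark}\label{rem:keep}
With $\rho=1$, the limit set is unchanged whenever $A_1=A_2$. This includes all blunt and all symmetric convex sets. At an asymmetric corner, $\rho=1$ gives the shear $\theta=(A_1-A_2)/2$. If $G$ is pointy, we can first multiply $f^\star$ by a constant on $\{y>x\}$, and renormalize, so that
\[
\rho=\frac{A_2(1+A_2)}{A_1(1+A_1)} .
\]
Then $\theta=0$, and $\chi$ is unaffected. The only convex sets not reproduced exactly are those with just one of $A_1,A_2$ equal to zero. For these, $|\theta|$ can be made arbitrarily small by the choice of $\rho$.
\end{remark}

\begin{example}\label{ex:log}
The logistic gauge has $A_1=A_2=1/\gamma-1$ and $J=2/\gamma-1$, so that $\chi=(2-2\gamma)/(2-\gamma)$. Lee and Wadsworth (2025) obtain this value for the copula of $f^\star$. For the projected model it holds on the scale of the data, for every $\lambda$.
\end{example}

\subsection{Rough angular densities and non-convex limit sets}

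Part of Theorem~\ref{thm:main} holds with no smoothness at all.

\begin{proposition}\label{prop:rough}
Suppose only that Assumption~\ref{ass:1} holds.
\begin{enumerate}
\item[(i)] If $A_1=A_2=0$, then $\varphi(t)$ and $\psi(t)$ are $o(t)$, and $f$ has limit set $G$. Convexity is not required.
\item[(ii)] If $g$ is convex and $J<1$, then $\chi=0$.
\item[(iii)] If $g$ is convex and $J>1$, then $\inf_{t\ge0}\chi(t)>0$. Moreover, the conditional densities of $Y\mid X=x$ and $X\mid Y=y$ are at most $Ce^{-c|x-y|}$ for some $c,C>0$.
\end{enumerate}
\end{proposition}

Part (i) covers every blunt limit set. It also covers every limit set containing $(1,0)$ and $(0,1)$, such as those in Examples 2 and 5 of Lee and Wadsworth (2025).

\subsection{A bound that does not rely on the model}

The logistic distribution has $\chi=2-2^\gamma$, which is slightly below the value in Example~\ref{ex:log}; see Figure 5 of Lee and Wadsworth (2025). This ordering is an instance of a general inequality. A density $p$ is totally positive of order two (TP$_2$) if $p(x,y)p(x',y')\ge p(x,y')p(x',y)$ whenever $x\le x'$ and $y\le y'$.

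\begin{theorem}\label{thm:bound}
Let $(X,Y)$ have standard exponential margins and a TP$_2$ density satisfying \eqref{eq:gauge}, locally uniformly on $(0,\infty)^2$, for a gauge $g$. Suppose that $e^t\prob\{(X-t,Y-t)\in\cdot\,\}$ converges vaguely on $\mathbb R^2$. Then
\[
\chi\le\frac{A_1+A_2}{1+A_1+A_2}.
\]
For convex $g$ the bound equals \eqref{eq:chi}. It is attained for every convex $g$ with $A_1=A_2$.
\end{theorem}

The convergence assumption is bivariate regular variation, written in exponential margins. Within this class, the projected model with the correct convex gauge never understates $\chi$. Moreover, vertical and horizontal tangents at $(1,1)$ force the true distribution to be AI.

\section{Additive constructions}\label{sec:add}

\subsection{Additively mixed gauge functions}

A sum of gauges is usually not a gauge, and Wadsworth and Campbell (2024) and Lee and Wadsworth (2025) rescale it to obtain one. The projection makes this step unnecessary, because linear terms are absorbed by the potentials.

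Let $g^{[1]},\dots,g^{[n]}$ be symmetric convex gauges with kinks $J_1,\dots,J_n$. For $\beta\in[0,\infty)^n$, consider the density with standard exponential margins
\[
f_\beta(x,y)=\exp\Bigl\{\varphi_\beta(x)+\psi_\beta(y)-\sum_i\beta_ig^{[i]}(x,y)\Bigr\}.
\]
Let $c_\beta$ be the minimum of $\sum_i\beta_ig^{[i]}(x,y)-\max(x,y)$ on the unit simplex. Then
\[
g^\beta(x,y)=\sum_i\beta_ig^{[i]}(x,y)-c_\beta(x+y)
\]
is a symmetric convex gauge, and $f_\beta$ is the projection of the density proportional to $\exp(-g^\beta)$. By Theorem~\ref{thm:main}, $f_\beta$ has gauge $g^\beta$, and its coefficient $\chi$ is \eqref{eq:chi} with $J=\sum_i\beta_iJ_i$. The boundary between AD and AI is therefore the hyperplane $\sum_i\beta_iJ_i=1$.

\begin{example}
The Gaussian, inverted logistic and rectangular gauges have kink zero. If any of them are added to a logistic gauge of weight $\beta_1$, the model is AD exactly when $\beta_1(2/\gamma-1)>1$. The other weights change the limit set but not $\chi$.
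\end{example}

\begin{remark}
The potentials are not needed to estimate $\beta$. Take two independent observations, and condition on their unordered first coordinates and unordered second coordinates. The pairing $(x,y),(x',y')$ then has probability $\{1+\exp(-\sum_i\beta_i\Delta_i)\}^{-1}$, where
\[
\Delta_i=g^{[i]}(x,y')+g^{[i]}(x',y)-g^{[i]}(x,y)-g^{[i]}(x',y').
\]
This is the pairwise likelihood of Liang and Qin (2000); see also Sei and Yano (2024). It is log-concave in $\beta$ and involves no integrals. If the model is assumed only above a threshold, one keeps the pairs for which all four points exceed it.
\end{remark}

\subsection{Higher dimensions}

Bivariate models with identical margins can be joined along a tree. Attach a projected model $f_{ij}$ as in Theorem~\ref{thm:main} to each edge $ij$ of a tree on $\{1,\dots,d\}$. Let $g_{ij}$ be the gauge of $f_{ij}$, $J_{ij}$ its kink, and $d_i$ the degree of vertex $i$. Then
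\begin{equation}\label{eq:tree}
\prod_{ij}f_{ij}(x_i,x_j)\prod_ie^{(d_i-1)x_i}
\end{equation}
is a Markov tree density with standard exponential margins. Its gauge, $\sum_{ij}g_{ij}(x_i,x_j)-\sum_i(d_i-1)x_i$, is the tree gauge of Papastathopoulos and Wadsworth (2026).

The projection can also be applied directly in dimension $d$. If $\log f^\star$ is bounded above and integrable under independent exponential variables, there is a unique density $f^\star(x)\exp\{\sum_j\varphi_j(x_j)\}$ with standard exponential margins under which $\sum_j\varphi_j$ is integrable (Sei and Yano, 2024, Theorem 1).

\begin{proposition}\label{prop:d}
\begin{enumerate}
\item[(i)] Under \eqref{eq:tree}, two variables are AD if and only if $J_{ij}>1$ on every edge of the path between them.
\item[(ii)] Let $f^\star(x)=(1+\sum_jx_j)^{\lambda-d}\exp\{-g(x)+h(x)\}$ be an exchangeable density on $[0,\infty)^d$, with $h$ bounded and $g$ continuous and homogeneous of order one. Suppose that $g$ is pointy, in the sense that
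\[
c\,\omega(x)\le g(x)-\max_jx_j\le C\,\omega(x),\qquad \omega(x)=\max_jx_j-\min_jx_j,
\]
for some $c,C>0$. Then the projection lies between two positive multiples of $f^\star(x)\prod_j(1+x_j)^{1-\lambda/d}$. In particular, it has gauge $g$, and $\inf_{t\ge0}e^t\prob(\min_jX_j>t)>0$.
\end{enumerate}
\end{proposition}

Part (ii) applies, for example, to the $d$-variate logistic gauge.

\section{Conclusion}\label{sec:conc}

Projection gives the bivariate geometric model exact exponential margins. For convex gauges it retains the limit set, with the qualification in Remark~\ref{rem:keep}, and the kink alone determines $\chi$. The truncated gamma law then holds asymptotically instead of exactly, a loss that Proposition~\ref{prop:no} shows to be unavoidable in general. We have not studied finite-sample performance. Nor have we determined the tail of the projection for all non-convex gauges, or for $d\ge3$ outside the two classes of Section~\ref{sec:add}.

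\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Adv. Appl. Probab.} 42, 411--432.
\item Balkema, G. and Nolde, N. (2012). Asymptotic dependence for light-tailed homothetic densities. \emph{Adv. Appl. Probab.} 44, 506--527.
\item Bedford, T. and Wilson, K. J. (2014). On the construction of minimum information bivariate copula families. \emph{Ann. Inst. Statist. Math.} 66, 703--723.
\item Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2015). Maximum entropy copula with given diagonal section. \emph{J. Multivariate Anal.} 137, 61--81.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.
\item Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. \emph{Comm. Statist. Theory Methods} 16, 863--876.
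\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Lee, J. and Wadsworth, J. (2025). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.
\item Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62, 773--786.
\item Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.} 54, 688--717.
\item Nutz, M. (2022). \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.
\item Papastathopoulos, I. and Wadsworth, J. L. (2026). Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239.
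\item Sei, T. and Yano, K. (2024). Minimum information dependence modeling. \emph{Bernoulli} 30. arXiv:2206.06792.
\item Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. \emph{J. R. Stat. Soc. B} 86, 1243--1265.
\end{list}

\appendix
\section{Appendix}

Positive constants $c,C$ may change from line to line. Each statement below has a counterpart with the two coordinates exchanged, which we use without comment.

\subsection{Proofs for Section~\ref{sec:back}}

\subsubsection{Proof for Lemma~\ref{lem:J}}

Since $k(q)=q\tilde k(1/q)$, we have $k'(1^+)=g(1,1)-\tilde k'(1^-)$. If $g(1,1)=1$, convexity gives $k'(1^-)=-A_1$ and $\tilde k'(1^-)=-A_2$, and the claims follow.

If $g(1,1)>1$, then $k(\alpha)=1$ for some $\alpha<1$, because $k(q)\ge q$. Hence $A_1=0$, and convexity gives $k'(1^-)\ge\{k(1)-1\}/(1-\alpha)\ge g(1,1)-1>0$. The same holds for $\tilde k$. Therefore $J=g(1,1)-\tilde k'(1^-)-k'(1^-)\le2-g(1,1)<1$. \qed

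\subsubsection{Proof for Proposition~\ref{prop:no}}

Put $S=g(X,Y)$ and $(U,V)=(X,Y)/S$. Above the threshold, $(S,U,V)$ has law $\Gamma(\lambda)^{-1}s^{\lambda-1}e^{-s}\diff s\,\nu(\mathrm du,\mathrm dv)$, where $\nu$ is a finite atomless measure on $\{g=1\}$. For $x>\sup r_\tau$, the event $\{X>x\}$ lies above the threshold. Equating the density of $X$ to $e^{-x}$ gives
\[
\int e^{-x(1/u-1)}u^{-\lambda}\diff\nu=\Gamma(\lambda)x^{1-\lambda}\qquad\text{for all large }x.
\]
The left side tends to zero, so $\kappa=\lambda-1>0$. By uniqueness of Laplace transforms, $\nu(1-U\le z)=z^\kappa$ for $0\le z\le1$. The same holds for $V$.

Let $a=1-\gamma$. The curve $\{g=1\}$ consists of the segments $1-u=a(1-v)$ and $1-v=a(1-u)$. A point with $1-u>a$ must lie on the second segment, and so has $a^2<1-v\le a$. Hence $1-a^\kappa\le a^\kappa(1-a^\kappa)$, which is false. \qed

\subsection{Lemmas and proofs for Section~\ref{sec:tail}}

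Assumption~\ref{ass:1} is in force until the end of Section~\ref{app:main}.

\subsubsection{Growth of the potentials}

\begin{lemma}\label{lem:apriori}
The potentials can be chosen so that, for every $x\ge0$,
\begin{equation}\label{eq:S}
e^{-x-\varphi(x)}=\int_0^\infty e^{\psi(y)}f^\star(x,y)\diff y .
\end{equation}
They satisfy $|\varphi(x)|\le C(1+x)$ and $\limsup_{x\to\infty}\varphi(x)/x\le g(1,0)-1$.
\end{lemma}

\begin{proof}
The marginal constraints give \eqref{eq:S} and its counterpart almost everywhere. By continuity and homogeneity, for each $\varepsilon>0$ there is $C$ with $|g(x,y)-g(0,1)y|\le\varepsilon y+Cx$. Restricting the integral in the counterpart of \eqref{eq:S} to $x\le1$ gives
\[
\psi(y)\le\{g(0,1)-1+2\varepsilon\}y+C
\]
almost everywhere. For small $\varepsilon$, it follows that the integral in \eqref{eq:S} is at most $e^{C(1+x)}$ for every $x$. We may thus redefine both potentials on null sets so that the equations hold everywhere. The same two estimates then give the stated bounds.
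\end{proof}

For $\tilde s<g(0,1)$ and $s<g(1,0)$, define
\[
\Phi(\tilde s)=\min_{q\ge0}\{k(q)-\tilde sq\}-1,\qquad \tilde\Phi(s)=\min_{q\ge0}\{\tilde k(q)-sq\}-1 .
\]
The minima are attained, and both functions are concave, continuous and non-increasing.

\begin{lemma}\label{lem:slopes}
Let $s<g(1,0)$ and $\tilde s<g(0,1)$.
\begin{enumerate}
\item[(a)] If $s\le\Phi(\tilde s)$ and $\tilde s\ge\tilde\Phi(s)$, then $s\le A_1$.
\item[(b)] If $\tilde s\le A_2$, then $\Phi(\tilde s)\ge-A_2$.
\end{enumerate}
Consequently, real numbers $s^\pm<g(1,0)$ and $\tilde s^\pm<g(0,1)$ satisfying
\begin{equation}\label{eq:four}
\Phi(\tilde s^+)\le s^-\le s^+\le\Phi(\tilde s^-),\qquad
\tilde\Phi(s^+)\le\tilde s^-\le\tilde s^+\le\tilde\Phi(s^-)
\end{equation}
have $s^\pm\in[-A_2,A_1]$ and $\tilde s^\pm\in[-A_1,A_2]$.
\end{lemma}

\begin{proof}
(a) We may assume $s>0$. The first hypothesis says that $(1+s)x+\tilde sy\le g(x,y)$ everywhere. The second gives $z\ge0$ with $g(z,1)\le sz+1+\tilde s$. Comparing the two at $(z,1)$ shows that $z\le1$. Hence $\tilde s\ge g(z,1)-1-sz\ge-s$. The first hypothesis now gives $1+s(1-q)\le k(q)$ for all $q$, so $s\le A_1$.

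(b) By \eqref{eq:cone}, $k(q)-1\ge A_2(q-1)$ for all $q\ge0$.

For the last statement, apply (a) to $(s^+,\tilde s^-)$ and its counterpart to $(\tilde s^+,s^-)$, and then use (b).
\end{proof}

\begin{lemma}\label{lem:inc}
Let $g$ be convex. For each $\varepsilon>0$ there is $C$ such that, for all $x,u\ge0$,
\begin{align*}
-(A_2+\varepsilon)u-C&\le\varphi(x+u)-\varphi(x)\le(A_1+\varepsilon)u+C,\\
-(A_1+\varepsilon)u-C&\le\psi(x+u)-\psi(x)\le(A_2+\varepsilon)u+C .
\end{align*}
\end{lemma}

\begin{proof}
Let $s^+$ be the infimum of the $s$ for which $\varphi(x+u)-\varphi(x)-su$ is bounded above over $x,u\ge0$. Let $s^-$ be the supremum of the $s$ for which it is bounded below. Define $\tilde s^\pm$ from $\psi$. Clearly $s^-\le s^+$, and $s^+>-\infty$ by Lemma~\ref{lem:apriori}. We verify \eqref{eq:four}.

Fix $q\ge0$ and $\varepsilon>0$. A convex gauge is subadditive, so $g(x+u,y+qu)\le g(x,y)+uk(q)$. Translating the variable in \eqref{eq:S} by $qu$ gives
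\begin{equation}\label{eq:shift}
e^{-x-u-\varphi(x+u)}\ge c\,e^{-\{k(q)+\varepsilon\}u}\int_0^\infty e^{\psi(y+qu)}f^\star(x,y)\diff y .
\end{equation}
Taking $q=0$ yields $s^+\le g(1,0)-1$, and likewise $\tilde s^+\le g(0,1)-1$.

Next take $\tilde s\in(\tilde s^+,g(0,1))$ and $x\ge1$. The substitution $y=(x+u)q$ gives
\begin{align*}
e^{-x-u-\varphi(x+u)}&\le C(1+u)^{1+|\lambda-2|}\,x\int_0^\infty e^{-u\{k(q)-\tilde sq\}}e^{\psi(xq)}f^\star(x,xq)\diff q\\
&\le C(1+u)^{1+|\lambda-2|}\,e^{-u\{1+\Phi(\tilde s)\}}\,e^{-x-\varphi(x)} .
\end{align*}
Local boundedness of $\varphi$ extends the resulting bound on increments to $x<1$. Thus $s^-\ge\Phi(\tilde s^+)$, and all four numbers are finite.

Finally, for $\tilde s<\tilde s^-$, insert $\psi(y+qu)\ge\psi(y)+\tilde squ-C$ in \eqref{eq:shift}. This gives $s^+\le k(q)-1-\tilde sq$ for all $q$, so $s^+\le\Phi(\tilde s^-)$. Lemma~\ref{lem:slopes} completes the proof.
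\end{proof}

Write $f(y\mid x)=e^xf(x,y)$, and define
\begin{gather*}
m_1(t)=\prob(Y>t\mid X=t),\qquad m_2(t)=\prob(X>t\mid Y=t),\\
\delta(t)=(1+t)^{\lambda-2}\exp\{\varphi(t)+\psi(t)+t-g(t,t)\}.
\end{gather*}
Splitting according to which variable is smaller gives
\begin{equation}\label{eq:chit}
\chi(t)=\int_0^\infty e^{-u}\{m_1(t+u)+m_2(t+u)\}\diff u .
\end{equation}

\begin{lemma}\label{lem:cond}
Let $g$ be convex.
\begin{enumerate}
\item[(a)] For each $M$, the ratio $f(y\mid x)/\delta(t)$ is bounded away from $0$ and $\infty$ on $\{|x-t|\le M,\ |y-t|\le M\}$.
\item[(b)] The functions $f(y\mid x)$ and $\delta(t)$ are bounded.
\item[(c)] For $x,z\ge0$, $f(x+z\mid x)\le C\delta(x)e^{-cz}$. Also $c\delta\le m_i\le C\delta$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:inc}, since $g$ is Lipschitz on a cone around the diagonal. Subadditivity and Lemma~\ref{lem:inc} give $f(y+z\mid x)\ge cf(y\mid x)$ for $0\le z\le1$, and integrating over $z$ proves (b). For (c), convexity gives $g(x,x+z)\ge g(x,x)+k'(1^+)z$, and $k'(1^+)>A_2$ by Lemma~\ref{lem:J}. The density bound then follows from Lemma~\ref{lem:inc}. The bounds on $m_i$ follow from it and (a).
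\end{proof}

\subsubsection{Proof for Proposition~\ref{prop:rough}}

(i) Let $s^-$ and $s^+$ be the lower and upper limits of $\varphi(t)/t$, and $\tilde s^\pm$ those of $\psi(t)/t$. By Lemma~\ref{lem:apriori} they are finite and lie in the domains of $\tilde\Phi$ and $\Phi$. Substitute $y=xq$ in \eqref{eq:S}. Restricting the integral to a short interval around a fixed $q>0$ gives $-1-s^+\ge\tilde s^-q-k(q)$. Hence $s^+\le\Phi(\tilde s^-)$.

Conversely, for $\tilde s\in(\tilde s^+,g(0,1))$, $\varepsilon>0$ and $x\ge1$,
\[
e^{-x-\varphi(x)}\le Ce^{\varepsilon x}\int_0^\infty e^{-x\{k(q)-\tilde sq\}}\diff q
\le Ce^{\varepsilon x-(x-1)\{1+\Phi(\tilde s)\}}\int_0^\infty e^{-k(q)+\tilde sq}\diff q .
\]
The last integral is finite, so $s^-\ge\Phi(\tilde s^+)$. By Lemma~\ref{lem:slopes}, all four limits are zero. The potentials are locally bounded, so \eqref{eq:gauge} holds locally uniformly.

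(ii) Here $g(1,1)>1$ and $A_1=A_2=0$. By (i), $\delta(t)\to0$, and Lemma~\ref{lem:cond}(c) and \eqref{eq:chit} give $\chi=0$.

(iii) \emph{Step 1: $\delta$ is bounded away from zero.} Fix $u>0$. For $y\le x$, convexity gives $g(x+u,y)\ge g(x,y)+(1+A_1)u$. Comparing $f(y\mid x+u)$ with $f(y\mid x)$ and integrating over $y\le x$, we find for $x\ge x_u$ that
\[
\prob(Y\le x\mid X=x+u)\le C_0\exp\{\varphi(x+u)-\varphi(x)-A_1u\},
\]
where $C_0=2\exp(2\sup|h|)$ does not depend on $u$. By Lemma~\ref{lem:cond}, the complementary probability is at most $C_u\delta(x)$. So there is $\eta_u>0$ such that $\delta(x)\le\eta_u$ and $x\ge x_u$ imply
\[
e^{\varphi(x+u)-\varphi(x)}\ge\frac{e^{A_1u}}{2C_0},\qquad e^{\psi(x+u)-\psi(x)}\ge\frac{e^{A_2u}}{2C_0}.
\]
After increasing $x_u$, these give $\delta(x+u)\ge\delta(x)e^{(J-1)u}/(8C_0^2)$. Choose $u$ so that the last factor is at least one. By Lemma~\ref{lem:cond}(a), we always have $\delta(x+u)\ge c_u\delta(x)$. Therefore $\delta(x+u)\ge\min\{\delta(x),c_u\eta_u\}$ for all $x\ge x_u$. Since $\delta$ is bounded away from zero on bounded intervals, $\inf\delta>0$. By \eqref{eq:chit}, $\inf\chi(t)>0$.

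\emph{Step 2: the left tail.} Put $v(y)=\exp\{\psi(y)+A_1y\}$. By \eqref{eq:cone} and boundedness of $\delta$,
\begin{equation}\label{eq:left}
f(y\mid x)\le Cv(y)/v(x),\qquad y\le x .
\end{equation}
For fixed $M$, $g(x,y)=x+A_1(x-y)+o(1)$ uniformly over $y\in[x-M,x]$ as $x\to\infty$. By Step 1, the reverse of \eqref{eq:left} thus holds on this interval for $x\ge x_M$, with a constant independent of $M$. As $f(\cdot\mid x)$ has total mass one,
\[
\int_{x-M}^xv(y)\diff y\le C_1v(x),\qquad x\ge x_M,
\]
with $C_1$ independent of $M$. Lemma~\ref{lem:inc} also gives $v(y)\le C_2\int_y^{y+1}v$ for all $y$.

Let $M>1$ and $x\ge x_M+M$. For $z\in[x-M+1,x]$, the interval $[z-M,z]$ contains $[x-M,x-M+1]$, so $v(x-M)\le C_1C_2v(z)$. Integrating over $z$ gives $(M-1)v(x-M)\le C_1^2C_2v(x)$. With $M=1+2C_1^2C_2$, we obtain $v(x-M)\le v(x)/2$ for all large $x$. Iterating, and using Lemma~\ref{lem:inc} on the remaining interval of bounded length, yields $v(y)\le Ce^{-c(x-y)}v(x)$ for $y\le x$. Now \eqref{eq:left} and Lemma~\ref{lem:cond}(c) give the density bound. \qed

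\subsubsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

Write $\E_x$ for expectation given $X=x$. With $q=y/x$, the partial derivatives of $g$ are $g_x=k(q)-qk'(q)$ and $g_y=k'(q)$ almost everywhere. Convexity gives $g_x\le k(0)$ and $|g_x|\le C(1+q)$, and also $qk'(q)\to0$ as $q\to0$. By Assumption~\ref{ass:2}, off the diagonal and for $x+y>r_0$,
\begin{equation}\label{eq:grad}
\partial_x\log f^\star=-g_x+O(1/x),\qquad\partial_y\log f^\star=-g_y+O(1/y).
\end{equation}
Split the integral in \eqref{eq:S} at $y=x$. By Lemma~\ref{lem:cond} and Fubini's theorem, both parts are locally Lipschitz in $x>r_0$, and Leibniz's rule applies almost everywhere. In particular, $\varphi$ is locally Lipschitz there.

\paragraph{The case $J\le1$.}
Here $A_1=A_2=0$. Since $\rho=1$, the boundary terms at $y=x$ cancel, and
\begin{equation}\label{eq:phi'}
\varphi'(x)=-1+\E_x g_x(x,Y)+O(1/x).
\end{equation}
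Let $s^-$ and $s^+$ now be the essential lower and upper limits of $\varphi'$, and $\tilde s^\pm$ those of $\psi'$. They are finite by Lemma~\ref{lem:cond}(c), and $s^+\le g(1,0)-1$. Fix $M>r_0+1$. Integrating the derivatives of $f(y\mid x)$ and $yf(y\mid x)$ over $y>M$ gives
\begin{align}
\E_x[\{g_y-\psi'(Y)\};\,Y>M]&=f(M\mid x)+O(1/M),\label{eq:ibp1}\\
\E_x[Y\{g_y-\psi'(Y)\};\,Y>M]&=Mf(M\mid x)+O(1).\label{eq:ibp2}
\end{align}
Put $Q=Y/x$ and substitute $g_x=k(Q)-Qg_y$ in \eqref{eq:phi'}. On $\{Y\le M\}$, $Qg_y\to0$ uniformly as $x\to\infty$. By \eqref{eq:ibp2} and Lemma~\ref{lem:cond}(b),
\[
\varphi'(x)=\E_x[k(Q)-1]-\E_x[Q\psi'(Y);\,Y>M]+o(1).
\]
For $\tilde s\in(\tilde s^+,g(0,1))$ and $M$ large, the right side is at least $\Phi(\tilde s)+o(1)$. Hence
\begin{equation}\label{eq:low}
s^-\ge\Phi(\tilde s^+),\qquad\tilde s^-\ge\tilde\Phi(s^+).
\end{equation}

We claim that $s^+\le0$. If $k(0)=1$, this follows from \eqref{eq:phi'} and $g_x\le k(0)$. If $k(0)>1$, then $\prob(Y\le M\mid X=x)\to0$, because $\varphi(x)=o(x)$ by Proposition~\ref{prop:rough}(i). For every $q\ge0$, subadditivity gives $g_x+qg_y\le k(q)$ at all points of differentiability. We use this on $\{Y>M\}$, apply \eqref{eq:ibp1}, and let first $x$ and then $M$ tend to infinity. The result is $s^+\le k(q)-1-q\tilde s^-$, so $s^+\le\Phi(\tilde s^-)$. Lemma~\ref{lem:slopes}(a) and \eqref{eq:low} prove the claim.

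Likewise $\tilde s^+\le0$, and \eqref{eq:low} then gives $s^-,\tilde s^-\ge0$. Thus $\varphi'\to0$ and $\psi'\to0$.

If $J<1$, then $\chi=0$ by Proposition~\ref{prop:rough}(ii). If $J=1$, then $k'(1^-)=0$. For each fixed $M$, the oscillation of $\log f(\cdot\mid x)$ on $(x-M,x)$ therefore tends to zero. Since $f(\cdot\mid x)$ is a density, $\limsup\delta(x)\le C/M$ with $C$ independent of $M$. Hence $\delta\to0$, and $\chi=0$ by \eqref{eq:chit}.

\paragraph{The case $J>1$.}
Put $\ell_i=1-m_i$. Let $\delta_-(t)$ and $\delta_+(t)=\rho\delta_-(t)$ be the limits of $e^tf$ at $(t,t)$ from below and from above the diagonal. They are comparable to $\delta$, and so are bounded away from $0$ and $\infty$.

As $q\uparrow1$, $g_x\to1+A_1$, and as $q\downarrow1$, $g_x\to-A_2$. By Proposition~\ref{prop:rough}(iii) and dominated convergence,
\[
\E_t[g_x;\,Y<t]=(1+A_1)\ell_1(t)+o(1),\qquad\E_t[g_x;\,Y>t]=-A_2m_1(t)+o(1).
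\]
Leibniz's rule and \eqref{eq:grad} now give the following equations, each up to an error $o(1)$:
\begin{equation}\label{eq:ode}
\begin{aligned}
\ell_1'&=\delta_-+(\varphi'-A_1)\ell_1,&\qquad m_1'&=-\delta_++(\varphi'+1+A_2)m_1,\\
\ell_2'&=\delta_++(\psi'-A_2)\ell_2,& m_2'&=-\delta_-+(\psi'+1+A_1)m_2,\\
(\log\delta_\pm)'&=\varphi'+\psi'.
\end{aligned}
\end{equation}
Since $\ell_i+m_i=1$, it follows that
\begin{equation}\label{eq:slopes}
\varphi'=\delta_+-\delta_-+A_1-Jm_1+o(1),\qquad\psi'=\delta_--\delta_++A_2-Jm_2+o(1).
\end{equation}
Substituting back gives a closed system, again up to $o(1)$:
\begin{equation}\label{eq:closed}
\begin{aligned}
m_1'&=J\ell_1m_1-\delta_-(\rho\ell_1+m_1),\\
m_2'&=J\ell_2m_2-\delta_-(\ell_2+\rho m_2),\\
(\log\delta_-)'&=J-1-J(m_1+m_2).
\end{aligned}
\end{equation}

Consider $D_1=\ell_2m_1/\delta_+$ and $D_2=\ell_1m_2/\delta_-$. By \eqref{eq:ode}, both satisfy
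\[
D_i'=D_i+m_1+m_2-1+o(1).
\]
Their difference $D$ is bounded and satisfies $D'=D+o(1)$. Therefore
\begin{equation}\label{eq:D}
D(t)=-\int_0^\infty e^{-u}(D'-D)(t+u)\diff u\to0 .
\end{equation}

By the Arzel\`a--Ascoli theorem, every sequence $t_n\to\infty$ has a subsequence along which $(m_1,m_2,\delta_-)(t_n+\cdot)$ converges locally uniformly on $\mathbb R$. We call the limit a limit path. It solves \eqref{eq:closed} exactly, so it is smooth, and by \eqref{eq:D} it satisfies $\ell_2m_1=\rho\ell_1m_2$.

Consider a point of a limit path at which $\delta_-'=0$. There $m_1+m_2=1-1/J$. On this line, $\ell_2m_1/(\ell_1m_2)$ is strictly increasing in $m_1$, so the two relations determine $m_1$ and $m_2$. Since $a_1+a_2=J-1$, \eqref{eq:theta} identifies the solution as
\begin{equation}\label{eq:mstar}
m_1=a_2/J,\qquad m_2=a_1/J .
\end{equation}
At these values, the right sides of the first two equations in \eqref{eq:closed} are strictly decreasing in $\delta_-$, and both vanish at $\delta^*=a_1(1+a_1)/J$. Hence, at such a point, $(\log\delta_-)''=-J(m_1+m_2)'$ has the sign of $\delta_--\delta^*$.

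Choose $t_n$ along which $\delta_-$ tends to its upper limit. On the resulting limit path, $\delta_-$ has a maximum at $0$, so $\limsup\delta_-\le\delta^*$. The same argument at a minimum gives $\liminf\delta_-\ge\delta^*$. Thus $\delta_-\to\delta^*$. Every limit path then has constant $\delta_-$, and so $m_1$ and $m_2$ converge to the values in \eqref{eq:mstar}.

Equation \eqref{eq:chit} gives $\chi=(a_1+a_2)/J=1-1/J$. Moreover $\delta_+\to a_2(1+a_2)/J$, so $\delta_+-\delta_-\to a_2-a_1$. By \eqref{eq:slopes}, $\varphi'\to A_1-a_1=\theta$ and $\psi'\to A_2-a_2=-\theta$. Finally, $g(t+x,t+y)-t$ converges to the right side of \eqref{eq:cone}. Together with the limits of $\delta_\pm$, $\varphi'$ and $\psi'$, this proves (iii).

\paragraph{The gauge and the radial law.}
In both cases $\varphi(t)=\theta t+o(t)$ and $\psi(t)=-\theta t+o(t)$, which gives \eqref{eq:gauge} with $g_\theta$. This function is a gauge: when $\theta\neq0$, it equals one at $(1,1)$ and dominates $\max(x,y)$ by \eqref{eq:cone}. The density of $R\mid W=w$ is proportional to $rf(rw,r(1-w))$, whose logarithmic derivative in $r$ tends to $-g_\theta(w,1-w)<0$. By dominated convergence and Scheff\'e's lemma, the law of the excess over $r$ converges in total variation to the exponential law with rate $g_\theta(w,1-w)$. The same is true of a gamma law with that rate, which completes the proof of (ii). \qed

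\subsubsection{Proof for Theorem~\ref{thm:bound}}

Let $\Lambda$ be the vague limit. Its margins are dominated by $e^{-x}\diff x$, so it does not charge horizontal or vertical lines. Translation by $(u,u)$ multiplies it by $e^{-u}$. The exponential margins prevent mass from escaping to $+\infty$, so $\chi=\Lambda\{(0,\infty)^2\}$.

We first show that, for bounded non-degenerate intervals $I,I'$ and $u>0$,
\begin{equation}\label{eq:Lam}
\Lambda\{I\times(I'+u)\}\le e^{A_1u}\Lambda(I\times I').
\end{equation}
Let $\pi(s,t)=\prob(X\in I+s,\,Y\in I'+t)$. The indicator of $\{x-s\in I\}$ is TP$_2$ in $(s,x)$, and compositions of TP$_2$ kernels are TP$_2$ (Karlin, 1968). Hence $\pi$ is TP$_2$.

Suppose that $\Lambda\{I\times(I'+u)\}>b\,\Lambda(I\times I')$ for some $b>0$. Then $\pi(t,t+u)\ge b\,\pi(t,t)$ for all large $t$. Fix $q\in(0,1)$. For large $T$ and $qT\le t\le T$, the probabilities below are positive by \eqref{eq:gauge}, and
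\[
\frac{\pi(T,t+u)}{\pi(T,t)}\ge\frac{\pi(t,t+u)}{\pi(t,t)}\ge b .
\]
Multiplying $n=\lfloor(1-q)T/u\rfloor$ of these inequalities and using \eqref{eq:gauge}, we get
\[
b^n\le\frac{\pi(T,T)}{\pi(T,T-nu)}=\exp[T\{k(q)-k(1)\}+o(T)].
\]
Since $k(1)\ge1$, this gives $\log b\le u\{k(q)-1\}/(1-q)$. Taking the infimum over $q$ proves \eqref{eq:Lam}.

By monotone convergence, \eqref{eq:Lam} extends to $I=(0,\infty)$ and $I'=(-\infty,0]$, for which $\Lambda(I\times I')\le1-\chi$. Hence
\[
\Lambda\{(0,\infty)\times(0,u]\}\le(e^{A_1u}-1)(1-\chi),\qquad
\Lambda\{(0,u]\times(0,\infty)\}\le(e^{A_2u}-1)(1-\chi).
\]
These two strips cover $(0,\infty)^2\setminus(u,\infty)^2$, which has measure $(1-e^{-u})\chi$. Dividing by $u$ and letting $u\to0$ gives $\chi\le(A_1+A_2)(1-\chi)$, which is the stated bound. For convex $g$ it equals \eqref{eq:chi} by Lemma~\ref{lem:J}.

For attainment, take $f^\star\propto e^{-g}$ with $g$ convex and $A_1=A_2$. Since $g_x$ is non-increasing in $y$, $f^\star$ is TP$_2$, and so is its projection $f$. By Theorem~\ref{thm:main}, $f$ has gauge $g$ and attains the bound. Vague convergence follows from Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:cond}(b) if $J>1$, and from $\delta\to0$ and Lemma~\ref{lem:cond}(a) if $J\le1$. \qed

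\subsection{Proof for Proposition~\ref{prop:d}}

(i) The variables along a path form a Markov chain. Consider its increment across one edge, starting from $x$. By Lemma~\ref{lem:cond}(b) and (c), the positive part of the increment is tight, uniformly in $x\ge0$.

If the edge has $J>1$, then Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:rough}(iii) show that the increment converges in law to a finite random variable as $x\to\infty$. If the edge has $J\le1$, then $\delta\to0$, and Lemma~\ref{lem:cond}(a) and (c) show that the increment tends to $-\infty$ in probability.

If every edge has $J>1$, the total increment therefore converges in law to a finite variable $Z$, and $\chi=\int_0^\infty e^{-u}\prob(Z>-u)\diff u>0$. Otherwise, the increment across the first edge with $J\le1$ tends to $-\infty$ in probability, while the others are tight from above. The total then tends to $-\infty$, and $\chi=0$.

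(ii) Put $L(x)=f^\star(x)\prod_j(1+x_j)^{1-\lambda/d}$. By uniqueness the projection is exchangeable, so it equals $L(x)\prod_ja(x_j)$ for a single positive function $a$. Each ratio $(1+\sum_ix_i)/(1+x_j)$ lies between $1$ and $d\{1+\omega(x)\}$. Hence
\[
L(x)\le Ce^{-x_1-c\,\omega(x)}\quad\text{everywhere},\qquad L(x)\ge ce^{-x_1}\quad\text{when }\omega(x)\le1 .
\]
The cube $[t,t+1]^d$ has probability at most $e^{-t}$, so the second bound gives $\int_t^{t+1}a\le C$ for all $t\ge0$. For almost every $x_1$, the marginal constraint reads
\[
\frac1{a(x_1)}=e^{x_1}\int L(x)\prod_{j\ge2}a(x_j)\diff x_2\cdots\mathrm dx_d .
\]
Since $(d-1)\omega(x)\ge\sum_{j\ge2}|x_j-x_1|$, the first bound shows that the right side is at most $C$. Thus $a\ge c$ almost everywhere. Restricting the integral to $[x_1,x_1+1]^{d-1}$ then shows that the right side is at least $c$, so $a\le C$. This proves the two-sided bound. It implies that the gauge is $g$, and that $[t,t+1]^d$ has probability at least $ce^{-t}$. \qed

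\end{document}
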